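# The storage capacity of heteroclinic switching between chimeras

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much sequential information can oscillators store by switching between chimeras? We answer this up to constant factors for Bick's networks of $M$ populations of two identical phase oscillators, with phase lag $\pi/2$, second harmonic $r<0$, and a freely chosen bounded coupling matrix. If the order of the switches must survive all perturbations of size $\varepsilon\le M^{-C}$, the capacity is of order $M^2\min\{M,\log(1/\varepsilon)\}$ bits. For every periodic itinerary within this capacity on at most $cM$ designated populations, some network replays it along attracting heteroclinic cycles from almost every initial condition. The matching upper bound does not assume a heteroclinic mechanism. It rests on a global result: for every coupling matrix, almost every trajectory spends all but $O(\log t)$ of its time near the synchrony patterns. We also construct attracting cycles through $2^{M-O(\log^*M)}$ of the $2^M$ patterns.

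---

Populations of identical oscillators can differ in frequency, and the resulting patterns of localized frequency synchrony are called weak chimeras [1]. Bick [2] showed that nonpairwise interactions join the six chimeras of three populations into a heteroclinic cycle. He proposed this as a way to encode sequential information and asked whether every itinerary can be realized. Later work treated populations of three oscillators [3] and the stability of the cycles for three and four populations [4].

In other models, sequences are expensive. A winnerless competition cycle with saddles on the coordinate axes uses one unit per saddle, so a cycle on $M$ units encodes $O(M\log M)$ bits [5]. General realization methods [6, 7] adapt the equations to the given graph, and constructions in fixed dimension use increasingly complicated nonlinearities [8]. Phase-locked patterns can also be visited in sequence by changing the weights [9]. By contrast, $M$ populations with fixed trigonometric interactions have $2^M$ synchrony patterns and only $M(M-1)$ coupling constants.

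Here we determine what these constants can store. First, we describe the typical dynamics for arbitrary coupling matrices and decide which cycles are asymptotically stable. Second, we find the capacity as a function of network size and noise level. In particular, every periodic itinerary of length $L$ over a fixed alphabet is replayed by $O(L^{1/3})$ populations from almost every initial condition, and most itineraries need this many to withstand noise. Third, we construct attracting cycles of nearly maximal length.

There are related results for neural networks. Recurrent networks of $M$ threshold units have $2^{\Theta(M^3)}$ transition maps [10], and continuous-time Hopfield networks can count and compute during long transients [11]. Our problem differs in that the bits must be replayed autonomously and indefinitely, with no external clock and no prepared initial state.

Let oscillator $k\in\{1,2\}$ of population $\sigma\in\{1,\dots,M\}$ evolve by
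$$
\dot\theta_{\sigma,k}=\omega+g(\theta_{\sigma,3-k}-\theta_{\sigma,k})+\sum_{\tau\ne\sigma}K_{\sigma\tau}\operatorname{snp}(\theta_{\sigma,3-k},\theta_{\sigma,k};\theta_\tau),\tag{1}
$$
with the interaction functions of [2],
$$
g(\vartheta)=\sin(\vartheta+\alpha)+r\sin(2(\vartheta+\alpha)),\qquad
\operatorname{snp}(\phi,\vartheta;\theta_\tau)=2\cos(\theta_{\tau,1}-\theta_{\tau,2})\cos(\phi-\vartheta+\alpha).
$$
**Throughout, $\alpha=\pi/2$ and $r<0$**, as in [2]. Put $\psi_\sigma=\theta_{\sigma,2}-\theta_{\sigma,1}$, $s_\sigma=\cos\psi_\sigma$, and $A=K/r$, with $A_{\sigma\sigma}=0$. The mean frequency of population $\sigma$ is $\omega+s_\sigma$. After rescaling time by $4|r|$,
$$
\dot\psi_\sigma=-\sin\psi_\sigma\,\big(s_\sigma+(As)_\sigma\big),\qquad
\dot s_\sigma=(1-s_\sigma^2)\big(s_\sigma+(As)_\sigma\big).\tag{2}
$$
An *$\varepsilon$-forced solution* solves the first equation with an added measurable term $\eta_\sigma(t)$, $|\eta_\sigma|\le\varepsilon$. This covers bounded noise, frequency mismatch, parameter errors, and small symmetry-breaking coupling in (1).

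We describe invariant sets in the cube $s\in[-1,1]^M$. Its vertices $v$ are the *patterns*, where each population is synchronized ($v_\sigma=1$) or in antiphase ($v_\sigma=-1$). The frequencies are then $\omega\pm1$, so every nonconstant pattern is a weak chimera. The eigenvalues of the $\psi$-equation at $v$ are $-m_\sigma(v)$, where
$$
m_\sigma(v)=1+v_\sigma(Av)_\sigma
$$
is the *margin* of $\sigma$. A pattern is *stable* if all its margins are positive.

Let $f_\sigma v$ be $v$ with entry $\sigma$ reversed. On the invariant edge from $v$ to $f_\sigma v$, the angular distance $\delta\in[0,\pi]$ from $v$ satisfies
$$
\dot\delta=\sin\delta\,\big(1-\cos\delta-m_\sigma(v)\big),\qquad\text{and}\qquad m_\sigma(f_\sigma v)=2-m_\sigma(v).\tag{3}
$$
Thus a negative margin gives a heteroclinic connection from $v$ to $f_\sigma v$. We call $K$ *nondegenerate* if no margin vanishes. We call it *sequential* if, in addition, every pattern has exactly one negative margin; the connections then define a *successor map* on patterns. Both properties are open in $K$. Note also the mirror symmetry $s\mapsto-s$.

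The *state* of population $\sigma$ is the sign that $s_\sigma$ had when $|s_\sigma|\ge\frac12$ last held. A *switch* is a change of state.

***The capacity theorem.—*** We observe populations $1,\dots,d$. An *itinerary* is a word $a\in\{1,\dots,d\}^L$, and it carries $L\log_2d$ bits. A solution *replays* $a$ if the list of observed populations, in the order of their switches, is $aaa\cdots$ after deleting finitely many initial entries. Any periodic sequence of observed patterns gives such a word, by switching the differing populations one at a time.

We say that $K$ *stores $a$ at noise level $\varepsilon>0$* if there is a nonempty open set $V$ of states $\psi$, which no $\varepsilon$-forced solution leaves, such that

1. almost every unforced solution in $V$ makes infinitely many switches, and
2. every $\varepsilon$-forced solution in $V$ with infinitely many switches replays $a$.

The proviso in the second condition is needed because forcing can hold a solution at a saddle.

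**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties. Let $2\le d\le cM$ and $0<\varepsilon\le M^{-C}$, and put*
$$\mathcal C=M^2\min\{M,\log_2(1/\varepsilon)\}.$$

*(a) Every itinerary with $L\log_2d\le c\,\mathcal C$ is stored at noise level $\varepsilon$ by a sequential matrix with $\sum_\tau|K_{\sigma\tau}|\le1.1|r|$. Almost every solution of (1) then converges to one of two mirror-image, asymptotically stable heteroclinic cycles between weak chimeras, and replays the itinerary. On these cycles, $O(M^2)$ switches separate consecutive observed switches.*

*(b) For each $L$, all matrices with $|K_{\sigma\tau}|\le|r|/\varepsilon$ together store at most $2^{C\mathcal C}$ of the $d^L$ itineraries at noise level $\varepsilon$. All matrices at all positive noise levels together store at most $2^{M^3+M}$.*

We first study arbitrary networks, which yields (b). We then show that suitable sequential networks resist forcing, and construct such networks to obtain (a).

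***Switching in arbitrary networks.—*** The next proof adapts the volume argument of evolutionary game theory [12] and the matrix method for heteroclinic stability [13]. Divergence of time averages near attracting cycles is classical [14], and part (b) for the three-population cycle is [4, Theorem 3.5].

**Theorem 2.** *(a) For every $K$, almost every solution of (2) satisfies*
$$
I(t):=\int_0^t\sum_\sigma\sin^2\psi_\sigma\,dt'\le(M+o(1))\log t,\tag{4}
$$
*and makes $O(\log t)$ switches up to time $t$. If $K$ is nondegenerate, almost every solution either converges to a stable pattern or switches forever. In the second case some oscillator has no asymptotic average frequency.*

*(b) For nondegenerate $K$, a heteroclinic cycle of edges through distinct patterns is asymptotically stable if and only if each of its patterns has exactly one negative margin.*

*(c) For sequential $K$, almost every solution converges to the cycle of a periodic orbit of the successor map and goes around it forever.*

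*Proof.* (a) In the coordinates $u_\sigma=\operatorname{artanh}s_\sigma$, the interior dynamics are $\dot u=s+As$. This vector field is bounded, and its divergence is $\sum_\sigma\sin^2\psi_\sigma$. For a ball $B\subset\mathbb R^M$ and the flow $\varphi_t$, Liouville's formula gives
$$
\int_Be^{I(t)}\,du=\operatorname{vol}\varphi_t(B)=O(t^M).
$$
Hence $e^{I(2^k)}>k^22^{kM}$ on a subset of $B$ of measure $O(k^{-2})$. The Borel–Cantelli lemma and monotonicity of $I$ give (4). Each switch crosses $|s_\sigma|\le\frac12$ at bounded speed and adds a fixed amount to $I$. This bounds the number of switches.

Now let $K$ be nondegenerate. By (4), the vector of states $v(t)$ is defined from some time on. Since $v_\sigma(t)s_\sigma\ge-\frac12$, we have $|s_\sigma-v_\sigma(t)|\le2(1-s_\sigma^2)$, and so
$$
\int^t|s(t')-v(t')|\,dt'=O(\log t).\tag{5}
$$
Suppose the time average of $s$ converges to a pattern $v$. Then $u_\sigma(t)/t\to v_\sigma m_\sigma(v)\ne0$. So $s$ itself converges, necessarily to $v$, and $v$ is stable. By (5), this applies whenever there are finitely many switches.

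If there are infinitely many switching times $t_k$, then $k=O(\log t_k)$. Hence $t_{k+1}\ge(1+\beta)t_k$ infinitely often, for some $\beta>0$. Along a subsequence of these intervals, the state is a fixed pattern $v$. If the time average of $s$ converged, (5) would force its limit to be $v$, and switching would stop. So the average diverges, and with it the average of some frequency $\omega+s_\sigma$.

(b) An asymptotically stable set contains the unstable manifolds of its equilibria, which gives necessity. For sufficiency, let the cycle be $(v^n)$ with period $P$. Write $v^{n+1}=f_{\sigma_n}v^n$ and $e_n=-m_{\sigma_n}(v^n)>0$. Let $p(n)<n$ be the last index with $\sigma_{p(n)}=\sigma_n$. Each population switches an even number of times per period, and never twice in a row by (3), so $n-P<p(n)<n-1$. Define a matrix indexed modulo $P$ by
$$
Q_{nk}=m_{\sigma_n}(v^k)/e_n>0\quad\text{for }p(n)<k<n,
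$$
with all other entries zero. It is irreducible because $Q_{n,n-1}>0$. Let $Qw=\Lambda w$ with $w>0$. By (3),
$$
\Lambda w_n\ge\frac{2+e_{p(n)}}{e_n}\,w_{p(n)+1}.
$$
Since $p$ permutes the residues modulo $P$, multiplying these inequalities gives $\Lambda^P\ge\prod_n(2+e_n)/e_n>1$. Fix $\zeta<1$ with $\zeta^3\Lambda>1$.

Call $v^n_\sigma u_\sigma$ the *depth* of $\sigma$ at $v^n$, and let $B_n$ be the box where all depths are at least $R$. Choose $R$ so large that in $B_n$ each depth changes at a rate within a factor $\zeta^{\pm1}$ of its margin. We also require that the depth of $\sigma_n$ decreases at rate at least $e_n/2$ whenever the other depths are at least $R$.

Let $T_n$ be the time spent in $B_n$. The crossing to $B_{n+1}$ takes bounded time and changes the depths by a bounded amount. Hence, if $T_n$ exceeds a constant $T_*$, the solution does enter $B_{n+1}$, and each $\tau\ne\sigma_n$ has gained depth at least $\zeta^2m_\tau(v^n)T_n$. As long as the dwell times exceed $T_*$, this gives $T_{n+1}\ge\zeta^3Q_{n+1,n}T_n$ and, after $P$ passages,
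$$
T_n\ge\zeta^3\sum_{p(n)<k<n}Q_{nk}T_k.\tag{6}
$$

A point near the closed edge from $v^n$ to $v^{n+1}$ has all depths large except possibly that of $\sigma_n$. So $T_{n+1}$ is large, and therefore so are the next $P$ dwell times. By (6), the minimum of $T_k/w_k$ over the last $P$ passages then never decreases and grows geometrically.

During a passage, at most one depth at a time is smaller than a constant times $\min(T_{n-1},T_n)$, and it is that of $\sigma_{n-1}$ or $\sigma_n$. Thus the solution stays close to the cycle and converges to it. On the boundary of the cube a dwell time may be infinite, and the solution then converges to that pattern.

(c) By (4), the limit set of almost every interior solution contains a pattern $v$. Close visits to $v$ give long, finite dwell times. The one-step estimate in (b) applies to any pattern and its successor, so these visits are followed by close visits to the successor. Iterating, the limit set contains a periodic pattern, and (b) applies. ∎

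***The upper bound.—*** We can now prove Theorem 1(b). Suppose $K$ stores $a$ at noise level $\varepsilon$. By (4), some solution in $V$ comes arbitrarily close to a pattern. The vector field vanishes there, so forcing can move the solution onto the pattern, which therefore lies in $V$. No pattern in $V$ is stable, since $V$ is open and satisfies the first storage condition.

Consider any rule which selects, at each pattern $v$ that is not stable, a population $\sigma$ with $m_\sigma(v)\le\varepsilon/2$. By (3), forcing $\psi_\sigma$ alone achieves $\dot\delta\ge\varepsilon/2$ and carries $v$ to $f_\sigma v$ in finite time. Following the rule gives a forced solution in $V$ with infinitely many switches, which must replay $a$. Hence $a$ is determined by $L$, the rule, and one of the $2^M$ patterns. We count two kinds of rules.

The first selects the least $\sigma$ with $m_\sigma(v)\le0$. Since $m_\sigma(-v)=m_\sigma(v)$, it is determined by the $M$ sets $\{v:v_\sigma+(Av)_\sigma\le0\}$. For $M\ge2$, half-spaces cut out at most $2^{M^2}$ subsets of $\{\pm1\}^M$ [15]. This gives the bound $2^{M^3+M}$.

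For the second, round the entries of $A$ to multiples of $\varepsilon/(2M)$. Margins change by at most $\varepsilon/4$. Select the least $\sigma$ whose rounded margin is at most $\varepsilon/4$. If $|A_{\sigma\tau}|\le1/\varepsilon$, there are at most $(4M\varepsilon^{-2}+3)^{M^2}$ rounded matrices, which is $2^{O(M^2\log(1/\varepsilon))}$ for $\varepsilon\le1/M$. The two counts prove Theorem 1(b). ∎

***Persistence under forcing.—*** To match the upper bound, the tolerated noise must be polynomial in the smallest margin.

**Lemma 3.** *Let $K$ be sequential with $\sum_\tau|A_{\sigma\tau}|\le1.1$ for all $\sigma$. Let $\mu=\min_{\sigma,v}|m_\sigma(v)|$ and $0<\varepsilon\le\mu^{12}$. If an $\varepsilon$-forced solution starts within $\sqrt\varepsilon$ of a pattern in every coordinate $\psi_\sigma$, its switches follow the successor map.*

*Proof.* All margins are at least $-0.1$, so $\mu\le0.1$. Put $\rho=\sqrt\varepsilon\le\mu^6$. The angular distances $\delta_\tau$ from a pattern $v$ satisfy
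$$
|\dot\delta_\tau+\lambda_\tau\sin\delta_\tau|\le\varepsilon,\qquad\lambda_\tau=v_\tau\big(s_\tau+(As)_\tau\big).
$$
Let $\sigma$ be unstable at $v$, and let $\sigma'\ne\sigma$ be unstable at $v'=f_\sigma v$. Call the solution *ready at $v$* if $\delta_\sigma\le\mu$ and all other distances are at most $\rho$. We show that it either stays ready at $v$ or becomes ready at $v'$ after exactly one switch.

We work in the tube where $\delta_\tau\le\mu$ for all $\tau\ne\sigma$; the estimates below show that the solution stays there. Coordinates within $\mu$ of a vertex value contribute an error of at most $1.05\mu^2\le\mu/5$ to each $\lambda_\tau$.

For $\tau\notin\{\sigma,\sigma'\}$ the margins at both $v$ and $v'$ are at least $\mu$, and $\lambda_\tau$ is affine in $s_\sigma$. Hence $\lambda_\tau\ge4\mu/5$ throughout the tube, and $\delta_\tau\le\rho$ persists. The same holds for $\sigma'$ while $\delta_\sigma\le\mu$.

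If $\delta_\sigma$ reaches $\mu$, then until it reaches $\pi-\mu$ we have
$$
\dot\delta_\sigma\ge\sin\delta_\sigma\,(1-\cos\delta_\sigma),\qquad
\frac{d}{dt}\log\max(\delta_{\sigma'},\rho)\le1.1\,(1-\cos\delta_\sigma).
$$
Dividing and integrating gives $\delta_{\sigma'}\le\rho\cot^{2.2}(\mu/2)\le\rho\mu^{-3}$.

Now measure distances from $v'$. We have $\dot\delta_\sigma\le-\delta_\sigma$ while $\delta_\sigma\ge\rho$, and $\dot\delta_{\sigma'}\le\delta_{\sigma'}/4$ while $\delta_{\sigma'}\ge\rho$. So $\delta_\sigma$ falls to $\rho$ within time $\log(1/\rho)$. Until then $\delta_{\sigma'}\le\rho^{3/4}\mu^{-3}<\mu$. The solution is now ready at $v'$. ∎

***Designing sequential networks.—*** We use threshold elements with hysteresis and completion signals, an idea from asynchronous circuits [16]. The additional requirement here is that *every* pattern has exactly one unstable population, including patterns far from the intended cycle.

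A *machine* consists of the following parts.

- *Latches* are single bits.
- *Registers* are ordered lists of bits, called cells. For a register $y$ with $n$ cells, $|y|$ is its number of ones. It comes with an integer affine form $H$, in the latches and the other registers, whose values lie in $\{0,\dots,n\}$.
- *Gates* form a feedforward circuit. Each gate tests whether an integer affine form in the latches, cells, and earlier gates is positive.

In one *round*, the circuit is evaluated and each latch takes the value of a designated gate. Two designated gates may order a register to *fill* or to *clear*. To fill is to raise the first zero repeatedly until $|y|\ge H$. To clear is to lower the first one repeatedly until $|y|\le H$. If both orders are given, or an order is given while the variables of $H$ change, the new content is some function of the machine state that we will not need.

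**Lemma 4.** *Consider a machine with $N$ register cells and $G$ gates, latches, and registers in total, whose gate forms are bounded in absolute value by $U$. For every $M\ge N+4G+4$ there is a sequential matrix such that:*

*(i) $\sum_\tau|A_{\sigma\tau}|\le1.1$ and $1/\mu=O(M(U+M))$.*

*(ii) The successor map has two mirror-image periodic orbits for each periodic orbit of the machine, and no others. They consist of weak chimeras.*

*(iii) On these orbits a round takes between $1$ and $2M$ switches. Each latch is a population that switches exactly when its value changes.*

*Proof.* We proceed in three steps.

*Step 1: one population.* Choose a reference population $*$ with zero row in $A$, so that its margin is always $1$. For the others put $x_\sigma=(1+v_\sigma v_*)/2$. Then $m_\sigma=1+(2x_\sigma-1)F_\sigma$, where $F_\sigma=v_*(Av)_\sigma$ is an arbitrary affine function of the other bits, and $\max|F_\sigma|=\sum_\tau|A_{\sigma\tau}|$. We say that a bit with negative margin *rises* if it is $0$ and *falls* if it is $1$.

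Let $\ell$ be an integer affine form in the other bits and let $\gamma^\pm\in\mathbb Z+\frac12$. Take $k\ge1$ *guards*, each another bit or its negation. We can implement the rule:

> Rise if and only if all guards are $1$ and $\ell>\gamma^+$. Fall if and only if all guards are $0$ and $\ell<\gamma^-$.

Indeed, let $\Sigma$ be the sum of the guards, put $B=100(\max|\ell|+|\gamma^+|+|\gamma^-|)$, and set
$$
F=\frac{2(\ell+B\Sigma)-kB-\gamma^+-\gamma^-}{kB+\gamma^+-\gamma^-}.\tag{7}
$$
The two conditions are exactly $F>1$ and $F<-1$. Moreover $|F|\le1.1$ and $|F\pm1|\ge1/((k+1)B)$.

*Step 2: sweeps.* A *stage* consists of an ordered list of bits, an integer affine form $\ell$ in the bits of all stages, and thresholds $\gamma^\pm\in\mathbb Z+\frac12$. We require
$$
\ell<\gamma^+\text{ whenever its own bits are all }1,\qquad
\ell>\gamma^-\text{ whenever they are all }0.\tag{8}
$$
Given stages $1,\dots,q$, add clock bits $\chi_0,\dots,\chi_q$ and apply Step 1 as follows.

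- A bit of stage $i$ is guarded by $\chi_0,\dots,\chi_{i-1}$, by $1-\chi_i$, and by the earlier bits of its stage. It rises if $\ell_i>\gamma_i^+$ and falls if $\ell_i<\gamma_i^-$. Its own contribution to $\ell_i$ is absorbed into the thresholds.
- For $i\ge1$, the bit $\chi_i$ is guarded by $\chi_0,\dots,\chi_{i-1}$. It rises if $\ell_i<\gamma_i^+$ and falls if $\ell_i>\gamma_i^-$. This uses the form $-\ell_i$.
- The bit $\chi_0$ is guarded by $1-\chi_1,\dots,1-\chi_q$, with no further condition.

Consider any pattern with $\chi_0=1$. If all clock bits are $1$, only $\chi_0$ is unstable. Otherwise let $i$ be the first index with $\chi_i=0$. If $\ell_i>\gamma_i^+$, the only unstable bit is the first zero of stage $i$, which exists by (8). If $\ell_i<\gamma_i^+$, it is $\chi_i$. The case $\chi_0=0$ is symmetric. So the matrix is sequential.

The successor map alternates between two sweeps, each through the stages $1,\dots,q$ in this order. In the upward sweep, a stage raises its first zero while $\ell>\gamma^+$. In the downward sweep, it lowers its first one while $\ell<\gamma^-$.

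*Step 3: rounds.* For a single bit $y$ and a form $\ell'$ in the other bits, any rule "rise if $\ell'>\gamma^+$, fall if $\ell'<\gamma^-$" defines a stage. To obtain (8), subtract $B'y$ from the form and $B'$ from the falling threshold, with an integer $B'>\max|\ell'|+|\gamma^+|+|\gamma^-|$. Arrange the stages in this order:

1. The gates, in circuit order. Each rises when its test holds and always falls.
2. The latches and registers.
3. A copy $p'$ of each gate $p$ that feeds a latch or orders a clear. It rises if $p=1$ and always falls.
4. A nonempty padding stage with $\ell=-|y|$ and $\gamma^\pm=\pm\frac12$, which uses up the remaining populations.

A latch fed by $p$ has form $p+p'$ and thresholds $\gamma^\pm=\frac12$. A register with fill gate $p_1$ and clear gate $p_2$ has
$$
\ell=H-|y|+n(p_1-p_2'),\qquad\gamma^\pm=\pm(n+\tfrac12),
$$
which satisfies (8).

Every pattern leads to a complete downward sweep, after which all gates, copies, and padding bits are zero. From then on, the latches and registers see evaluated gates and zero copies in each upward sweep. They see zero gates and evaluated copies in each downward sweep. Thus a pair of sweeps performs one round, and a latch switches only if its value changes.

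The two values of $v_*$ give the two mirror images. Padding bits stay zero, so these populations differ in frequency from the reference. This proves (ii) and (iii). All forms and thresholds can be taken of size $O(U+M)$, so (7) gives (i). ∎

***Replaying any itinerary.—*** To prove Theorem 1(a), we put $b$ bits into each of about $M^2$ coupling constants and recover them by binary search. Extracting bits from weights is a known device in the theory of VC dimension [17].

Fix a small constant $c_1\le1/24$ and put
$$
b=\lfloor c_1\min\{M,\log_2(1/\varepsilon)\}\rfloor,\qquad h=\lceil\log_2d\rceil.
$$
For $C$ large and $c$ small we have $b\ge h$. Let $n$ and $q$ be the largest powers of two with $n\le c_1M$ and $qh\le b$. Then $n^2q\ge2L$ if $c$ is small enough. Write each letter of the doubled word $aa$ with $h$ bits and cut the word into groups of $q$ letters. After padding with zeros, this gives an $n\times n$ table of integers $0\le W_{ik}<2^b$.

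The machine has no registers. Its latches hold a position $j<n^2q$, a $b$-bit number $Z$, a pointer $p$ of $\lceil\log_2(b+1)\rceil$ bits, and the $d$ observed bits. The binary digits of $j$ name a row, a column, and a place within a group. Gates $E_i$, $D_k$, and $P_l$ indicate that the row is $i$, that the column is $k$, and that $p=l$. For each column $k$, one gate tests
$$
D_k=1\quad\text{and}\quad\sum_iW_{ik}E_i\ge Z+\sum_{l<b}2^{b-1-l}P_l.\tag{9}
$$
This is a single threshold test if $D_k$ has a large enough weight. A round does the following.

- If $p<b$, set bit $b-1-p$ of $Z$ when one of the tests (9) holds. Increase $p$ by one.
- If $p\ge b$ and $j<2L-1$, reverse the observed bit named at the current place of $Z$, if it names one. Set $Z=p=0$ and increase $j$ by one.
- If $p\ge b$ and $j\ge2L-1$, set all latches to zero.

Apart from (9), this needs only decoders, selectors, and incrementers. So there are $O(n+b+d)$ gates and latches, and $U\le M^{O(1)}2^b$.

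Every state leads to the zero state, so the machine has one periodic orbit. On this orbit, $b$ rounds make $Z$ equal to the current table entry, and the next round reverses the bit named by the current letter. This includes the final reset, because each letter occurs an even number of times in $aa$.

For small $c_1$ and $c$, Lemma 4 applies with $M$ populations. Theorem 2 gives two asymptotically stable cycles that together attract almost every solution. Consecutive observed switches are $b+1$ rounds, and hence $O(M^2)$ switches, apart.

Finally, $\mu\ge M^{-O(1)}2^{-b}$ and $2^{-12b}\ge\sqrt\varepsilon$, so $\varepsilon\le\mu^{12}$ when $C$ is large. Let $V$ consist of all states that $\varepsilon$-forced solutions reach from the open $\sqrt\varepsilon$-box around a pattern. This set is open, and no forced solution leaves it. The first storage condition follows from Theorem 2(c), and the second from Lemma 3. ∎

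The same construction shows that the typical behavior is hard to predict from the coupling.

**Corollary 5.** *For sequential networks with rational $A$, it is PSPACE-complete to decide whether population 1 switches infinitely often for almost every initial condition.*

*Proof.* By Theorem 2, this holds exactly when population 1 switches on every periodic orbit of the successor map, which can be checked in polynomial space. Conversely, keep the configuration of a polynomial-space Turing machine in latches, together with a binary clock that outlasts its computation. At each overflow of the clock, reverse latch 1 if the configuration is accepting, and restore the initial configuration. The circuit has polynomial size, and Lemma 4 produces $A$ in polynomial time. ∎

***Cycles of nearly maximal length.—*** Structured itineraries can be much longer than $M^3$. Let $\log^*M$ be the number of times that $\log_2$ must be applied to $M$ to reach a value at most $1$.

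**Theorem 6.** *For all large $M$ there is a sequential network in which almost every solution converges to one of two mirror-image, asymptotically stable heteroclinic cycles, each through at least $2^{M-O(\log^*M)}$ distinct weak chimeras.*

*Proof.* We build a binary counter whose workspace is itself a smaller counter, so that the workspace also contributes to the length.

An *$n$-counter* is a machine with a distinguished $n$-bit word $y$, a latch called *tick*, and exactly one periodic orbit. A *tick round* is one that starts with this latch equal to $1$. On the periodic orbit we require that tick rounds are never consecutive and leave $y$ unchanged. We also require that their values of $y$ run through $0,1,\dots,2^n-1$ in order, once per period. For $n\le16$, such a machine can be built from a bounded number of latches and gates.

Let $n'>16$, $h=\lceil\log_2(n'+1)\rceil$, and $n=3h+1$. We extend an $n$-counter to an $n'$-counter by adding a register $z=(z_1,\dots,z_{n'})$, with $z_1$ least significant, and $O(1)$ gates and latches.

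Split $y$ into its $h$ lowest bits, the next bit $e$, and the number $J$ formed by its $2h$ highest bits. Give the lowest bits the weights $1,2,\dots,2^{h-2}$ and $n'+1-2^{h-1}$. Their weighted sum takes exactly the values $0,\dots,n'$, and it is the form $H$ of the new register. Put $S(z)=\sum_jjz_j$, so that $S(z)<2^{2h}-1$.

Two new latches hold a mode: *start*, *carry*, or *idle*, with the unused value treated as idle. The following rules act only in tick rounds of the old counter, and the first has priority.

- If $y=2^n-1$, enter start mode and make the next round a tick round of the new counter.
- In start mode, if $|z|=n'$ and $H=0$, clear $z$ and become idle.
- In start mode, if $e=0$, $J=S(z)$, and $H=|z|+1$, fill $z$ and enter carry mode.
- In carry mode, if $e=1$ and $H=|z|-S(z)+J+1$, clear $z$ and become idle.

In all other rounds the new tick latch is set to zero. The rules involve a bounded number of linear equations, so they need $O(1)$ gates.

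The old counter is unaffected by the extension. Once it is on its periodic orbit and the first rule has acted, each of its periods adds one to $z$ modulo $2^{n'}$. Indeed, if $z$ consists of ones, it is cleared at $y=0$. Otherwise let $z_k$ be its first zero. When $J$ reaches $S(z)$, the third rule raises exactly $z_k$, and afterwards $S(z)=J+k$. Before $J$ changes, the bit $e$ becomes $1$ and $H$ runs through all its values. The last rule then acts with $H=|z|-(k-1)$ and lowers exactly $z_1,\dots,z_{k-1}$.

At a tick round of the new counter, $z$ does not change, and the machine state is determined by $z$. So the extension is an $n'$-counter whose period is $2^{n'}$ times that of the old one.

Starting from $n'$, the recursion $n'\mapsto3\lceil\log_2(n'+1)\rceil+1$ reaches a value at most $16$ in $O(\log^*n')$ steps. Let $N(n')$ be the sum of all word lengths that occur. The resulting machine has period at least $2^{N(n')}$, and by Lemma 4 it needs $N(n')+O(\log^*n')$ populations.

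Increasing $n'$ by one changes each word length by at most three and adds at most one level, of bounded size. We can therefore choose $n'$ so that the machine fits into $M$ populations and $N(n')\ge M-O(\log^*M)$. Lemma 4 and Theorem 2 complete the proof. ∎

All forms in this construction are polynomial in $M$. By Lemma 3, the order of the switches along these cycles survives forcing of size $M^{-O(1)}$.

***Discussion.—*** With the help of unobserved populations, every periodic itinerary is realized by the interactions of [2], with no change other than the coupling matrix. Each coupling constant holds a number of bits proportional to $\log(1/\varepsilon)$, until this saturates at order $M$. The saturation comes from Theorem 2. The second harmonic drives typical trajectories to the patterns, and a sequence that withstands noise is then determined by the signs of the eigenvalues there.

The results have limits. The volume argument uses populations of two oscillators. Our oscillators are identical, but the matrices we construct lack the transitive symmetry of the three-population example. Unforced replay slows down geometrically, and under forcing we control the order of the switches but not their timing.

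Several questions remain. What is the leading constant in the capacity $\Theta(M^3)$? What is the capacity of circulant networks, in which the oscillators are indistinguishable? Finally, the cycle of [2] visits every chimera of its network. Can an attracting cycle visit a fixed positive fraction of the chimeras for arbitrarily large $M$?

---

[1] P. Ashwin and O. Burylko, Chaos **25**, 013106 (2015).

[2] C. Bick, *Heteroclinic switching between chimeras*, Phys. Rev. E **97**, 050201(R) (2018); arXiv:1703.03274.

[3] C. Bick, J. Nonlinear Sci. **29**, 2547 (2019); arXiv:1810.06715.

[4] C. Bick and A. Lohse, J. Nonlinear Sci. **29**, 2571 (2019); arXiv:1810.06716. Their parameter $r$ has the opposite sign.

[5] M. Rabinovich *et al.*, Phys. Rev. Lett. **87**, 068102 (2001); V. S. Afraimovich, V. P. Zhigulin, and M. I. Rabinovich, Chaos **14**, 1123 (2004).

[6] P. Ashwin and C. Postlethwaite, Physica D **265**, 26 (2013); M. J. Field, J. Nonlinear Sci. **25**, 779 (2015).

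[7] L. Garrido-da-Silva and P. Soares, *Heteroclinic networks in coupled cell systems*, arXiv:2601.03370.

[8] S. B. S. D. Castro and A. Lohse, *Arbitrarily large heteroclinic networks in fixed low-dimensional state space*, Chaos **33** (2023).

[9] T. Guo and F. Pasqualetti, *Programmable sequential memory in coupled oscillator networks*, arXiv:2607.18439.

[10] P. Baldi and R. Vershynin, *On neuronal capacity*, Adv. Neural Inf. Process. Syst. **31** (2018).

[11] J. Šíma and P. Orponen, Theor. Comput. Sci. **306**, 353 (2003); Neural Comput. **15**, 693 (2003).

[12] I. Eshel and E. Akin, J. Math. Biol. **18**, 123 (1983); J. Hofbauer, J. Math. Biol. **34**, 675 (1996).

[13] M. Field and J. W. Swift, Nonlinearity **4**, 1001 (1991); J. Hofbauer, Tatra Mt. Math. Publ. **4**, 105 (1994).

[14] A. Gaunersdorfer, SIAM J. Appl. Math. **52**, 1476 (1992).

[15] S. Muroga, *Threshold Logic and Its Applications* (Wiley, 1971).

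[16] D. E. Muller and W. S. Bartky, *A theory of asynchronous circuits*, Proc. Int. Symp. Theory of Switching (Harvard University Press, 1959); K. M. Fant and S. A. Brandt, *NULL Convention Logic*, Proc. ASAP (IEEE, 1996).

[17] P. L. Bartlett, V. Maiorov, and R. Meir, Neural Comput. **10**, 2159 (1998); P. Koiran and E. D. Sontag, Discrete Appl. Math. **86**, 63 (1998).
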